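\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Ex}{\mathcal E}
\newcommand{\MA}{\mathrm{MA}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Limits of sharp oracle inequalities for fractional posteriors\\ in monotone and convex regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study fractional posteriors in monotone and convex regression when the shape constraint may be false. The design is a regular lattice in $[0,1]^d$, the noise is Gaussian, and the prior is supported on the constrained class. The regression function and its projection on the class are bounded, and in the convex case the projection is also Lipschitz. For a fixed power $\alpha\in(0,1)$ we determine, up to constants, the smallest worst-case remainder in a sharp oracle inequality that any such prior can deliver. For $d\ge2$ it is $n^{-2/(d+2)}$ in convex regression and $n^{-2/(2d+1)}$ in monotone regression. For $d=1$ it is $(\log n/n)^{4/5}$ and $(\log n/n)^{2/3}$. Least squares is faster in all four cases, and polynomially faster when $d\ge2$. The lower bounds already hold for contraction to the Kullback--Leibler projection, and they also cover the ordinary posterior. We further show that the sharp oracle inequality for convex regression stated by Bhattacharya, Pati and Yang (2016) fails in every dimension $d\ge2$, at a fixed Lipschitz regression function.
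\end{abstract}

\section{Introduction}

A fractional posterior combines a prior with the likelihood raised to a power $\alpha<1$. Bhattacharya, Pati and Yang \cite{BPY} showed that its behavior under misspecification is controlled by the prior mass of one Kullback--Leibler (KL) neighborhood, without the entropy conditions of \cite{KvdV}. Their main application is to convex regression in $d$ variables. For a prior on maxima of affine functions, \cite[Theorem 4.2]{BPY} states a sharp oracle inequality, that is, one with leading constant one, with remainder $(\log n/n)^{4/(d+4)}$. Up to the logarithm, this is the minimax rate of the well-specified problem. They conjecture that their technique also yields sharp oracle inequalities for monotone functions.

We ask how small the remainder can be made by choosing the prior. We allow every prior supported on the constrained class, including priors that depend on $n$ and $\alpha$. We work with a lattice design and Gaussian noise. The worst case is taken over bounded regression functions whose projection is bounded and, in the convex case, Lipschitz.

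Our first contribution is the exact order of the best remainder for each fixed $\alpha\in(0,1)$:
\begin{center}
\begin{tabular}{llll}
\toprule
Constraint & Dimension & Best prior (exact order) & Least squares (upper bound)\\
\midrule
monotone & $d=1$ & $(\log n/n)^{2/3}$ & $n^{-2/3}$\\
monotone & $d\ge2$ & $n^{-2/(2d+1)}$ & $n^{-1/d}$, up to logarithms\\
convex & $d=1$ & $(\log n/n)^{4/5}$ & $n^{-4/5}$\\
convex & $d\ge2$ & $n^{-2/(d+2)}$ & $n^{-4/(d+4)}\vee n^{-2/d}$, up to logarithms\\
\bottomrule
\end{tabular}
\end{center}
The last column follows from \cite{Bellec,HWCS,KGGS}. Our lower bounds hold for the squared distance to the KL projection, which is smaller than the excess risk. They include $\alpha=1$, and for $d\ge2$ they extend to the posterior mean.

Our second contribution concerns the two statements of \cite{BPY} above. On our class of regression functions, their rate for convex regression is correct when $d=1$, and no prior on convex functions removes its logarithm. When $d\ge2$ their theorem is false: for any sequence of priors on convex functions, we construct one Lipschitz regression function at which it fails. Their prior is nevertheless the best possible one up to a logarithm. For monotone functions their technique does give a sharp oracle inequality, but the remainder is within logarithms of the minimax rate only when $d=1$.

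The reason for the gap is that the excess risk contains a linear term, which charges a candidate function for every jump or kink placed where the projection has none. Least squares can adjust these positions freely, whereas a posterior pays for them in prior mass. We construct projections with so many possible positions that no prior can cover them all. For convex functions of several variables, the difficulty is to rule out candidates that concentrate their curvature in a few large kinks. We do so by arranging the flat pieces so that they block every line, and then using the Monge--Amp\`ere measure.

Notation is set up in \S\ref{sec:prelim}. The general lower and upper bounds are in \S\ref{sec:main}, and \S\ref{sec:ex} examines the two examples more closely. Proofs are collected in \S\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The design points $x_1,\dots,x_n$ form the lattice $\bbL_N=\{1/N,\dots,1\}^d$, with $n=N^d$. We write $\dotp fg=n^{-1}\sum_if(x_i)g(x_i)$, $\norm f^2=\dotp ff$ and $\norm f_S=\norm{f1_S}$. On $\bbR^d$, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and the noise level $\sigma$.

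Let $\F_1$ be the class of coordinatewise nondecreasing functions on $[0,1]^d$, and $\F_2$ the class of convex functions. Restricted to the design, each is a closed convex cone in $\bbR^n$. A \emph{prior on $\F_s$} is any probability measure on that cone.

\subsection{Projections and excess risk}
Fix $s\in\{1,2\}$. Let $\mu^*$ be the projection of a function $\mu_0$ on $\F_s$ in the norm $\norm\cdot$, and let $r=\mu^*-\mu_0$. Among elements of $\F_s$, the projection is characterized by
\begin{equation}\label{eq:kkt}
\dotp r\mu\ge0\quad\text{for all }\mu\in\F_s,\qquad \dotp r{\mu^*}=0 .
\end{equation}
The excess risk of $\mu\in\F_s$ is
\begin{equation}\label{eq:excess}
\Ex(\mu)=\norm{\mu-\mu_0}^2-\norm{\mu^*-\mu_0}^2=\norm{\mu-\mu^*}^2+2\dotp r{\mu-\mu^*}\ \ge\ \norm{\mu-\mu^*}^2 .
\end{equation}

\section{Contraction and oracle inequalities under the best prior}\label{sec:main}

\subsection{Background}
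We observe $y_i=\mu_0(x_i)+\xi_i$, where the $\xi_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known. In this model $\mu^*$ is the KL projection of $\mu_0$. For a prior $\Pi$ on $\F_s$ and $\alpha\in(0,1]$, the fractional posterior is
\[
\Pi_y(d\mu)\propto\exp\{-\beta\norm{y-\mu}^2/2\}\,\Pi(d\mu),\qquad \beta=\alpha n/\sigma^2 .
\]
A sharp oracle inequality is an upper bound on $\int\Ex\,d\Pi_y$.

Set $L=2d$, a convenient normalization. For $a\in(0,1]$, let $\M_s(a)$ be the set of $\mu_0$ with the following two properties. First, $\max_i|\mu_0(x_i)-\mu^*(x_i)|\le a$. Second, $\mu^*$ agrees on the design with a member of $\F_s$ that is bounded by $L$ in absolute value and, if $s=2$, is $L$-Lipschitz. Write $\M_s=\M_s(1)$, and define
\begin{equation}\label{eq:rate}
\varepsilon_n^2=\begin{cases}
(\log\beta/\beta)^{2s/(2s+1)}, & d=1,\\
\beta^{-2/(2d+1)}, & d\ge2,\ s=1,\\
\beta^{-2/(d+2)}, & d\ge2,\ s=2.
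\end{cases}
\end{equation}

\subsection{Lower bounds for contraction}

\begin{theorem}[Lower bound for every prior]\label{thm:lower}
There are $c,\beta_0>0$, depending only on $d$ and $\sigma$, with the following property. Let $s\in\{1,2\}$, $\alpha\in(0,1]$ and $\beta\ge\beta_0$. For every prior on $\F_s$ there is $\mu_0\in\M_s$ such that
\[
\Pi_y\big(\norm{\mu-\mu^*}\le c\,\varepsilon_n\big)\le e^{-c\beta\varepsilon_n^2}
\]
with $\bbP_{\mu_0}$ probability at least $1/3$.
\end{theorem}

The rate $\varepsilon_n$ increases as $\alpha$ decreases, so stronger tempering does not help. For $d\ge2$, neither does averaging over the posterior.

\begin{theorem}[Posterior mean]\label{thm:mean}
Let $d\ge2$ and $s\in\{1,2\}$, and fix $\alpha\in(0,1]$. For all $n\ge n_0(d,\sigma,\alpha)$ and every prior on $\F_s$, the posterior mean $\widehat\mu=\int\mu\,\Pi_y(d\mu)$ satisfies
\[
\sup_{\mu_0\in\M_s}\bbE_{\mu_0}\norm{\widehat\mu-\mu^*}^2\ge c\,\varepsilon_n^2 .
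\]
\end{theorem}

\subsection{Matching Bayesian oracle inequalities}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $s\in\{1,2\}$, $\alpha\in(0,1)$ and $\beta\ge3$. There is a prior on $\F_s$ such that
\[
\sup_{\mu_0\in\M_s}\bbE_{\mu_0}\int\Ex\,d\Pi_y\le\frac{C}{1-\alpha}\,\varepsilon_n^2 .
\]
\end{theorem}

The three theorems, \eqref{eq:excess} and Jensen's inequality give the following.

\begin{corollary}[Exact order]\label{cor:exact}
Fix $\alpha\in(0,1)$ and $s\in\{1,2\}$. As $n\to\infty$, with infima over priors on $\F_s$,
\[
\inf_\Pi\sup_{\mu_0\in\M_s}\bbE_{\mu_0}\int\Ex\,d\Pi_y\ \asymp\
\inf_\Pi\sup_{\mu_0\in\M_s}\bbE_{\mu_0}\int\norm{\mu-\mu^*}^2\,\Pi_y(d\mu)\ \asymp\ \varepsilon_n^2 .
\]
For $d\ge2$ the same holds with the integrals replaced by $\Ex(\widehat\mu)$ and $\norm{\widehat\mu-\mu^*}^2$.
\end{corollary}

Theorem~\ref{thm:upper} is proved with an expectation form of the general inequality \cite[Corollary 3.8]{BPY}. Thus that inequality, applied to the best prior, gives the right order in these problems.

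\paragraph{Comparisons with previous work:}
Sharp oracle inequalities for least squares over convex sets are due to Bellec \cite{Bellec}, who obtains the univariate rates in our table. The multivariate entries follow from his Theorem 2.3 and the bounds of \cite{HWCS,KGGS}, recalled in \eqref{eq:width} below. Han \cite{Han} proves oracle contraction rates for shape-constrained posteriors, but the approximation error enters them with an unspecified constant.

Well-known failures of Bayesian procedures under misspecification use particular priors \cite{GL,GvO}. Ryabko \cite{Ryabko} constructs a class of processes on which every prior is suboptimal for sequential prediction. Lower bounds for Gaussian process priors in well-specified models appear in \cite{Castillo,GRS}. The exponent $2/(d+2)$ is the one given by the standard bound for aggregation over a fixed net, a method whose weakness under misspecification is discussed in \cite[\S6]{RST}. Theorem~\ref{thm:lower} shows that for convex functions with $d\ge2$ no prior improves on it. This is not a consequence of entropy alone, since in the other three cases the best prior beats the corresponding bound. We know of no earlier result that separates all priors from least squares in these problems.

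Our lower bounds do not cover data-dependent priors or powers, priors that charge functions outside $\F_s$, or projection-posteriors such as those of \cite{WG}.

\section{Examples}\label{sec:ex}

\subsection{Convex regression}
The \emph{max-affine prior} of \cite{BPY}, which goes back to \cite{HD}, draws an integer $k$ with probability $\pi_k$ and takes the maximum of $k$ affine functions. Their coefficients are independent centered normal variables with a fixed variance. It is assumed that $\pi_k\ge e^{-C'k\log k}$ for $k\ge2$.

\begin{theorem}[Max-affine prior]\label{thm:maxaff}
Let $\alpha\in(0,1)$, $\beta\ge3$ and $a\in(0,1]$, and put $b=\log\beta/\beta$. Under the max-affine prior, with $C$ depending also on that prior,
\[
\sup_{\mu_0\in\M_2(a)}\bbE_{\mu_0}\int\Ex\,d\Pi_y\le\frac C{1-\alpha}\times
\begin{cases}
b^{4/5}, & d=1,\\
b^{4/(d+4)}+a^{d/(d+2)}\,b^{2/(d+2)}, & d\ge2 .
\end{cases}
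\]
\end{theorem}

The term involving $a$ is absent from \cite[Theorem 4.2]{BPY}. The proof given there notes that the KL neighborhood of radius $\varepsilon$ contains a ball of radius of order $\varepsilon^2$, but then uses the prior mass of a ball of radius $\varepsilon$. The next result shows that the missing term is unavoidable, up to its logarithm, once $a$ exceeds a multiple of the well-specified rate $\beta^{-2/(d+4)}$.

\begin{theorem}[Degree of misspecification]\label{thm:level}
Let $d\ge2$ and $s=2$. There is $C$ such that, for $C\beta^{-2/(d+4)}\le a\le1$, Theorem~\ref{thm:lower} holds with $\M_2$ replaced by $\M_2(a)$ and $\varepsilon_n^2$ replaced by $a^{d/(d+2)}\beta^{-2/(d+2)}$.
\end{theorem}

So far the unfavorable $\mu_0$ may depend on $n$, whereas \cite[Theorem 4.2]{BPY} concerns a fixed continuous function. This distinction does not rescue it.

\begin{theorem}[A fixed regression function]\label{thm:fixed}
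Let $d\ge2$, $\alpha\in(0,1]$, $\gamma\in(0,1]$ and $\lambda>(2+\gamma)/(d+2+\gamma)$. For every sequence of priors on $\F_2$ there are a $\gamma$-H\"older function $\mu_0$ and a $2\sqrt d$-Lipschitz convex function $f$ such that the following holds for infinitely many $n=N^d$. The projection of $\mu_0$ on $\F_2$ is $f$, and with $\bbP_{\mu_0}$ probability at least $1/3$,
\[
\int\norm{\mu-\mu_0}^2\,\Pi_y(d\mu)\ \ge\ \norm{f-\mu_0}^2+n^{-\lambda}.
\]
\end{theorem}

Here $f$ is also the best approximation among convex functions with any Lipschitz bound of at least $2\sqrt d$, which is the oracle used in \cite{BPY}. Since $3/(d+3)<4/(d+4)$, the case $\gamma=1$ contradicts \cite[Theorem 4.2]{BPY} for every $d\ge2$. The well-specified result \cite[Theorem 4.1]{BPY} is unaffected.

\subsection{Monotone regression}
For $s=1$, the prior of Theorem~\ref{thm:upper} is uniform on step functions with about $1/\varepsilon_n$ levels, whose level sets are resolved at the much finer scale $\varepsilon_n^2$. Rounding the values of $\mu^*$ leaves the linear term in \eqref{eq:excess} equal to zero, while moving its level sets does not. The rounding idea is due to Kot{\l}owski, Koolen and Malek \cite{KKM}, who used it for online isotonic regression in one dimension. Theorem~\ref{thm:upper} supplies an inequality of the kind conjectured in \cite{BPY}. By Theorem~\ref{thm:lower}, when $d\ge2$ no prior on $\F_1$ brings its remainder within logarithms of the minimax rate $n^{-1/d}$ of \cite{HWCS}.

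\section{Proofs}\label{sec:proofs}

\subsection{A comparison lemma}
Let $S\subset[0,1]^d$, $K\ge1$ and $\rho,\Lambda>0$. Let $\omega$ be uniform on a finite set. A \emph{hard family} on $S$ with parameters $(K,\rho,\Lambda)$ consists of functions $g,f_\omega\in\F_s$ and functions $r_\omega$ such that, for all $\omega$ and all $\mu\in\F_s$:
\begin{itemize}
\item[(H0)] $\dotp{r_\omega}\mu\ge0$ and $\dotp{r_\omega}{f_\omega}=0$;
\item[(H1)] $f_\omega=g$ outside $S$, and $\norm{f_\omega-g}\le K\rho$;
\item[(H2)] $\dotp{r_\omega}\mu\le K\Lambda\norm{\mu-g}_S/\rho$;
\item[(H3)] if $\norm{\mu-f_{\omega'}}_S\le\rho/K$ for some $\omega'$, then $\bbE_\omega\, e^{-\beta\dotp{r_\omega}\mu}\le e^{-\beta\Lambda/K}$.
\end{itemize}
By (H0) and \eqref{eq:kkt}, the projection of $f_\omega-r_\omega$ is $f_\omega$. By (H2) and (H3), the linear penalty is small near $g$ and is large, for most $\omega$, near the $f_{\omega'}$.

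\begin{lemma}\label{lem:compare}
Take a hard family with $\rho^2\le\Lambda/(12K^3)$. Put $\eta=\rho/(4K^2)$ and $p=e^{-\beta\Lambda/(6K)}$, and suppose that $p\le1/2$. For every prior on $\F_s$ and every function $\nu$, one of the following holds.
\begin{itemize}
\item[(i)] Under $\mu_0=\nu$, we have $\Pi_y(\norm{\mu-g}_S\le\eta)\le p$ with probability at least $1/3$.
\item[(ii)] For some $\omega$, under $\mu_0=\nu+f_\omega-g-r_\omega$, we have $\Pi_y(\norm{\mu-f_\omega}_S\le\eta)\le p$ with probability at least $1/3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A=\{\norm{\mu-g}_S\le\eta\}$, $B=\{\min_\omega\norm{\mu-f_\omega}_S\le\eta\}$ and $w_\omega=f_\omega-g-r_\omega$. For every $y$, the density of $\Pi_{y+w_\omega}$ with respect to $\Pi_y$ is proportional to $e^{\beta h_\omega}$, where
\[
h_\omega(\mu)=\dotp{f_\omega-g}{\mu-g}-\dotp{r_\omega}\mu .
\]
On $A$, (H1) and (H2) give $h_\omega\ge-K^2\rho^2-\Lambda/(4K)$. On $B$ we have $\norm{\mu-g}_S\le2K\rho$, so $h_\omega\le2K^2\rho^2-\dotp{r_\omega}\mu$. Bound the normalizing constant below by the integral over $A$, and apply Fubini's theorem and (H3) to the integral over $B$. This gives
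\[
\Pi_y(A)\ \bbE_\omega\Pi_{y+w_\omega}(B)\le\exp\Big\{\beta\Big(3K^2\rho^2+\frac\Lambda{4K}-\frac\Lambda K\Big)\Big\}\le p^3 .
\]
Take $y=\nu+\xi$. If (i) fails, then $\Pi_y(A)>p$ with probability more than $2/3$. On that event, Markov's inequality gives $\bbP_\omega\{\Pi_{y+w_\omega}(B)>p\}\le p$. Hence $\Pi_{y+w_\omega}(B)\le p$ with probability at least $1/3$ over $(\xi,\omega)$, and therefore with probability at least $1/3$ over $\xi$ for some $\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} when $s=1$ or $d=1$}

\paragraph{The functions.}
Let $\delta$ and $\ell$ be positive multiples of $1/N$, and let $k\ge2$ be an integer, with $6k\delta\le\ell\le1/100$. Take $k=2$ if $d\ge2$. Define
\[
m(x)=(\lceil x_2/\delta\rceil,\dots,\lceil x_d/\delta\rceil),\qquad t(x)=x_1+4\delta|m(x)|_1,\qquad t_j=(8j+4)\ell\quad(j\ge0),
\]
where $x_1,\dots,x_d$ now denote the coordinates of $x$. For $d=1$ the index $m$ is void and $t(x)=x$. Let $H_1(u)=1\{u>0\}$ and $H_2(u)=u_+$. For independent $\omega_{j,m}$, uniform on $\{1,\dots,k\}$, put
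\[
f_\omega(x)=\ell\sum_{j\ge0}\sum_\pm H_s\big(t(x)-t_j\pm4\delta\omega_{j,m(x)}\big),\qquad
g(x)=\ell\sum_{j\ge0}\sum_\pm H_s\big(t(x)-t_j\pm4\ell\big).
\]
These functions lie in $\F_s$. This is clear for $d=1$. For $d\ge2$, an increase in $m(x)$ raises $t(x)$ by at least $4\delta$ and changes $4\delta\omega_{j,m(x)}$ by at most $4\delta$. Since $t\le5d$, and the $j$th term vanishes for $t\le8j\ell$, the functions are bounded by $2d$, and so are their slopes when $s=2$. The $j$th terms of $f_\omega$ and $g$ agree unless $-4\ell<t-t_j\le4\ell$. Hence $|f_\omega-g|\le4\ell^s$, which is (H1) with $S=[0,1]^d$ and $\rho=\ell^s$.

\paragraph{The residuals.}
Call $(j,m)$ a \emph{cell} if $m\in\{1,\dots,\lfloor1/\delta\rfloor\}^{d-1}$ and $[t_j-4\ell,t_j+4\ell]\subset4\delta|m|_1+[0,1]$. The number of cells is $M\asymp\ell^{-1}\delta^{1-d}$. Let $\Delta_1$ be the forward difference and $\Delta_2$ the centered second difference, both in the first coordinate with step $1/N$. For a smooth function $w$ vanishing outside $(-2\ell,2\ell)$, set
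\[
V_{j,m}(w;\mu)=\delta^{1-d}N^{s-d}\sum_{x\in\bbL_N:\ m(x)=m}w\big(t(x)-t_j\big)\,\Delta_s\mu(x).
\]
This is nonnegative if $w\ge0$ and $\mu\in\F_s$. The sum runs over $(N\delta)^{d-1}$ lines, so
\begin{equation}\label{eq:V}
V_{j,m}(w;g)=0,\qquad V_{j,m}(w;f_\omega)=\ell\sum_\pm w(\pm4\delta\omega_{j,m}).
\end{equation}
Summation by parts gives $V_{j,m}(w;\mu)=\delta^{1-d}\dotp v\mu$, where $|v|\le\sup|w^{(s)}|$ and $v$ is supported on $\{m(x)=m,\ |t(x)-t_j|<3\ell\}$. These supports are disjoint for distinct cells.

Fix a smooth $\chi:\bbR\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $w_0(u)=\chi(u/\ell)$, and let $w_i(u)=\sum_\pm\chi(u/\delta\pm4i)$ for $1\le i\le k$. Then $w_1+\dots+w_k\le w_0$. Define $r_\omega$ on the design by
\[
\dotp{r_\omega}\mu=c_0\,\delta^{s+d-1}\sum_{\text{cells}}V_{j,m}(w_0-w_{\omega_{j,m}};\mu),
\]
where the constant $c_0\le1$ is small enough that $|r_\omega|\le1$. Condition (H0) follows from \eqref{eq:V}. For any two functions $\mu,\mu'$,
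\begin{equation}\label{eq:Vlip}
\sum_{\text{cells}}|V_{j,m}(w_0;\mu)-V_{j,m}(w_0;\mu')|\le C\delta^{1-d}\ell^{-s}\norm{\mu-\mu'} .
\end{equation}
Taking $\mu'=g$ gives (H2) with $\Lambda=\delta^s$.

For (H3), let $\mu\in\F_s$ satisfy $\norm{\mu-f_{\omega'}}\le\rho/K$ with $K$ a large constant. We have $V_{j,m}(w_0;f_{\omega'})=2\ell$, so \eqref{eq:Vlip} shows that $V_{j,m}(w_0;\mu)\ge\ell$ in at least $M/2$ cells. In such a cell, at most one $i\ge1$ has $V_{j,m}(w_i;\mu)>V_{j,m}(w_0;\mu)/2$. For the others, $V_{j,m}(w_0-w_i;\mu)\ge\ell/2$. With $\theta=c_0\beta\delta^{s+d-1}\ell/2$, independence gives
\[
\bbE_\omega\, e^{-\beta\dotp{r_\omega}\mu}\le\big\{k^{-1}+(1-k^{-1})e^{-\theta}\big\}^{M/2}.
\]
The logarithm of the expression in braces is convex in $\theta$ and vanishes at $0$. At $\theta=\log k$ it equals $\log\{(2k-1)/k^2\}\le-\frac13\log k$. So if $\theta\le\log k$, the right side is at most $e^{-\theta M/6}\le e^{-c\beta\Lambda}$. Under this condition we have a hard family, with $K$ depending only on $d$.

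\paragraph{The parameters.}
Let $c_1=\min\{1/5,(12K^3)^{-1/2}\}$. Obtain $\delta$ by rounding $\varepsilon_n^{2/s}$ down to a multiple of $1/N$, and $\ell$ by rounding down $c_1\sqrt\delta$. Since $N\ge(\sigma^2\beta)^{1/d}$, each rounding loses at most a factor $2$ when $\beta$ is large. Thus $c\,\varepsilon_n^2\le\rho^2\le\Lambda/(12K^3)$ and $\Lambda\asymp\varepsilon_n^2$.

If $d\ge2$, then $\theta\le c_1\beta\delta^{d+1/2}/2\le\log2$. If $d=1$, take $k=\lfloor\ell/(6\delta)\rfloor$, which exceeds $\beta^{1/10}$ for large $\beta$. Then $\theta\le c_1\beta\delta^{s+1/2}/2\le\frac1{10}\log\beta\le\log k$. In both cases $6k\delta\le\ell\le1/100$ for large $\beta$, and $\beta\Lambda\to\infty$. Since $g$ and all $f_\omega-r_\omega$ belong to $\M_s$, Lemma~\ref{lem:compare} with $\nu=g$ completes the proof. \qed

\subsection{An inequality for convex functions in the plane}\label{sec:plane}
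Write $D(z,b)=\{z'\in\bbR^2:|z'-z|_1\le b\}$ for a closed diamond, and put
\[
\kappa_bU(z)=\sum_{i=1}^2\sum_\pm\{U(z\pm be_i)-U(z)\}.
\]
If $U$ is convex and $A$ is a supporting affine function at $z$, then
\begin{equation}\label{eq:kappa}
0\le U-A\le\kappa_bU(z)\quad\text{on }D(z,b).
\end{equation}
In particular, $\kappa_bU(z)=0$ exactly when $U$ is affine on $D(z,b)$.

Let $G=(\bbR\setminus\bbZ)^2$, and let $\operatorname{dist}$ denote $\ell_1$ distance. For $w\in\{1/8,3/8\}$ define the open sets
\begin{align*}
O&=\{z:\operatorname{dist}(z,\bbZ^2)<1/8\}\cup\{z\in G:\operatorname{dist}(z,\bbZ^2)>3/8\},\\
O_w&=\{z:|z|_1<w\}\cup\{z\in G:w<|z|_1<1/2\}.
\end{align*}
Every closed segment of length one meets $O$. Indeed, if it lies in a grid line, it contains an integer point. Otherwise all but finitely many of its points are in $G$, and it is not covered by the disjoint closed diamonds $D(i,3/8)$, $i\in\bbZ^2$, which have diameter $3/4$. Also, the curve $\Gamma=\{|z|_1=1\}$ lies in $G\cup\bbZ^2$, so it is covered by $O$ and the integer translates of $O_{1/8}\cup O_{3/8}$.

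By compactness, we can therefore fix finite families $\mathcal P\subset\mathcal P_{1/8}\cap\mathcal P_{3/8}$ of diamonds with rational centers and radii, called \emph{probes}, such that:
\begin{itemize}
\item every probe of $\mathcal P_w$ lies in $O\cup O_w$;
\item every unit segment meets the interior of an integer translate of a probe of $\mathcal P$;
\item the interiors of the integer translates of all probes cover $\Gamma$.
\end{itemize}
Let $B$ be the closed disc of radius $2$ about $0$. Let $I\subset\bbZ^2$ be the finite set consisting of $0$ and all $i$ such that some probe translated by $i$ meets $B$. Fix an integer $R$ such that $B$, the set $I$, and all translates of probes by $I$ lie in the interior of $D(0,R)$. For $U$ convex near $D(0,R)$ and $i\in I$, define
\[
J_{i,w}(U)=\sum_{D(z,b)\in\mathcal P_w}\kappa_bU(i+z),\qquad
\Phi_i=\min_wJ_{i,w}+\min\{|J_{i,1/8}-J_{i,3/8}|,1\},\qquad \Psi=\sum_{i\in I}\Phi_i .
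\]
Let $\MA(U)$ be the area of the set of subgradients of $U$ at points of $B$, that is, the Monge--Amp\`ere mass of $B$.

\begin{lemma}\label{lem:plane}
For each $\eta>0$ there is $C_\eta$ such that every function $U$ that is convex near $D(0,R)$ satisfies
\[
\kappa_1U(0)\le\eta\,\kappa_RU(0)+C_\eta\Big\{\Psi(U)+\sqrt{\Psi(U)\,\MA(U)}\Big\}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the two inequalities
\begin{align}
\kappa_1U(0)&\le\eta\,\kappa_RU(0)+C_\eta\sum_{i\in I}\max_wJ_{i,w}(U),\label{eq:pa}\\
\kappa_1U(0)&\le\eta\,\kappa_RU(0)+C_\eta\Big\{\sum_{i\in I}\min_wJ_{i,w}(U)+\sqrt{\MA(U)}\Big\}.\label{eq:pb}
\end{align}
Indeed, if $\Psi<1$ then $\Phi_i=\max_wJ_{i,w}$ for all $i\in I$, and \eqref{eq:pa} gives the claim. If $\Psi\ge1$, then \eqref{eq:pb} gives it.

Both inequalities are homogeneous and unchanged by adding an affine function. Suppose that one of them fails, with constant $k$, for a function $U_k$, $k=1,2,\dots$. By \eqref{eq:kappa} we may assume that $U_k(0)=0$, $\kappa_RU_k(0)=1$ and $0\le U_k\le1$ on $D(0,R)$. A subsequence converges locally uniformly in the interior of $D(0,R)$ to a convex $U\ge0$ with $U(0)=0$ and $\kappa_1U(0)\ge\eta$. Since $\kappa_1U_k(0)\le4$, the quantity multiplying $C_\eta$ tends to zero along the sequence.

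In the case of \eqref{eq:pa}, $U$ is affine on every translate of a probe by $I$. It is thus locally affine near the connected set $\Gamma$, and so equals one affine function $A$ near $\Gamma$. Convexity gives $U\ge A$. Hence $\kappa_1U(0)=4A(0)-4U(0)\le0$, a contradiction.

In the case of \eqref{eq:pb}, $U$ is affine on every translate by $I$ of a probe of $\mathcal P$, and $\MA(U_k)\to0$. We tilt a supporting plane along its contact set, a device familiar from \cite{Caffarelli}. The convex set $F=\{U=0\}$ contains $0$ but not all of $\pm e_1,\pm e_2$. It therefore has a boundary point $z_0\in F$ with $|z_0|\le1$. Choose a unit vector $u$ with $u\cdot(z-z_0)\le0$ on $F$.

We claim that $u\cdot(z-z_0)<0$ whenever $z\in F$ and $|z-z_0|=1$. Otherwise the unit segment $[z_0,z]$ lies in $F\cap B$ and in the supporting line. It meets the interior of a translated probe on which $U$ is affine. A nonnegative affine function that vanishes at an interior point vanishes identically, so that probe lies in $F$. But it has points on both sides of the supporting line, which is impossible.

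By the claim, $U$ has a positive minimum on the half of the circle $|z-z_0|=1$ where $u\cdot(z-z_0)\ge0$. Hence there are $t,t'>0$ with $U(z)-tu\cdot(z-z_0)\ge3t'$ on the whole circle. For large $k$ and every vector $v$ with $|v-tu|\le t'$, the function $U_k(z)-v\cdot(z-z_0)$ exceeds $t'$ on the circle and is below $t'$ at $z_0$. It has a minimum inside the circle, so $v$ is a subgradient of $U_k$ at a point of $B$. Thus $\MA(U_k)\ge\pi t'^2$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:level} and the remaining case of Theorem~\ref{thm:lower}}
Let $d\ge2$, $s=2$ and $q(x)=|x|^2$. Our functions are polyhedral modifications of $q$. Such functions also serve as hard instances in \cite{KGGS}, for least squares in the well-specified model.

\begin{lemma}\label{lem:family}
Let $S\subset[0,1]^d$ be a closed cube. There are an integer $P$ depending only on $d$, and constants $K,C_0,c,\delta_0>0$ depending only on $d$ and $S$, with the following property. Suppose that
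\[
N\delta/P\in\mathbb N,\qquad\delta\le\delta_0,\qquad C_0\delta^2\le a\le1,\qquad\beta a\delta^{d+2}\le1 .
\]
Then there is a hard family on $S$ with $\Lambda=a\delta^2$ and $c\Lambda\le\rho^2\le\Lambda/(12K^3)$. Moreover:
\begin{itemize}
\item[(a)] $g$ and $f_\omega$ are $2\sqrt d$-Lipschitz, lie between $q$ and $d$, and equal $q$ outside $S$;
\item[(b)] $r_\omega$ is supported in $S$, bounded by $a$ in absolute value, and $(a/\delta)$-Lipschitz;
\item[(c)] {\rm(H0)} remains true on every lattice $\bbL_{N'}$ with $N'$ a multiple of $N$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof constants depend on $d$ and $S$. Let $m$ be an integer larger than a constant $m_0$, and suppose that $\ell=m\delta$ is smaller than a constant $\ell_0$. We verify (H0)--(H3) with $\rho=\ell^2$ and with $K$ independent of $m$, and choose $m$ at the end. We work in the variable $z=x/\delta$.

\emph{Step 1: the functions.}
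Let $W_v(t)=v+[-tm,tm]^d$. Call $v\in26dm\,\bbZ^d$ a \emph{center} if $W_v(13d)\subset S/\delta$. The number of centers is of order $\ell^{-d}$. Let $W(t)$ be the union of the $W_v(t)$ over all centers. The index $j$ always ranges over $\bbZ^d$.

Let $T_v(z)=q(z)-|z-v|^2$, which is affine. Let $\tilde g$ be the maximum of $q$ and the functions $T_v+(12dm)^2$, over all centers $v$. The balls of radius $12dm$ about the centers are disjoint. The function $\tilde g$ equals $q$ outside them and is affine on each of them, hence on each $W_v(12)$.

Let $\omega_j$, $j\in W(3)$, be independent and uniform on $\{1/8,3/8\}$. Let $\tilde f_\omega$ be the maximum of
\[
q,\qquad T_b+d/4\quad\big(b\in(\bbZ+\tfrac12)^d\cap W(3)\big),\qquad T_j+\omega_j\quad(j\in W(3)).
\]
Then $0\le\tilde f_\omega-q\le d$, and $\tilde f_\omega=q$ outside $W(4)$. Put $g(x)=\delta^2\tilde g(x/\delta)$ and $f_\omega(x)=\delta^2\tilde f_\omega(x/\delta)$. Their affine pieces have slopes in $[0,2]^d$, and they equal $q$ on the boundary of $[0,1]^d$. This gives (a). Since $|f_\omega-g|\le C\ell^2$, (H1) holds.

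Let $\varphi(z)=\sum_i\psi(z_i)$, where $\psi$ interpolates $t^2$ linearly between the integers. Then $\varphi\ge q$, and $\varphi$ is the maximum of $T_b+d/4$ over $b\in(\bbZ+\frac12)^d$, attained at a nearest $b$. Also $\varphi(z)-T_j(z)\ge|z-j|_1$, with equality on $j+[-1,1]^d$. Consequently
\begin{equation}\label{eq:caps}
\tilde f_\omega(z)=\varphi(z)+\sum_{j\in W(3)}(\omega_j-|z-j|_1)_+\qquad\text{on }W(3).
\end{equation}

\emph{Step 2: the residuals.}
Fix $P>8d$ such that all probes have center and radius in $P^{-1}\bbZ^2$ and $P^{-1}\bbZ$, and such that every probe of $\mathcal P_w$ has $\ell_1$ distance more than $d/P$ from the complement of $O\cup O_w$. Put $h=\delta/P$ and $\tau(x)=\prod_i(1-|x_i|/h)_+$. For $z\in W(3)$ and $z'\in\bbR^2$, define
\[
U_\mu(z)=\delta^{-2}(Nh)^{-d}\sum_{u\in N^{-1}\bbZ^d}\tau(u)\,\mu(\delta z+u),\qquad U_{\mu,j}(z')=U_\mu\big(j+(z',0)\big).
\]
Because $Nh$ is an integer, the weights $(Nh)^{-d}\tau(u)$ sum to one. They are symmetric, so this averaging preserves convexity and fixes affine functions. Also,
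\begin{equation}\label{eq:tent}
U_\mu(z)=\delta^{-2}h^{-d}\dotp{\tau(\cdot-\delta z)}\mu\qquad\text{for }z\in P^{-1}\bbZ^d\cap W(3).
\end{equation}
Hence there is a linear combination $r_\omega$ of the functions $\tau(\cdot-\delta z)$, $z\in P^{-1}\bbZ^d\cap W(3)$, such that
\begin{equation}\label{eq:r}
\dotp{r_\omega}\mu=c_0\,a\,\delta^{d+2}\sum_{j\in W(2)}J_{0,\omega_j}(U_{\mu,j}) .
\end{equation}
Its coefficients are at most $Cc_0a$ in absolute value and do not depend on $N$. A small constant $c_0\le1$ gives (b). The right side of \eqref{eq:r} is nonnegative for convex $\mu$.

We check that it vanishes at $f_\omega$. Let $j\in W(2)$ and $u=(u',u'')\in\bbR^2\times\bbR^{d-2}$, with all coordinates in $[-1/P,1/P]$. Consider $z'\mapsto\tilde f_\omega(j+(z',u''))$ on $D(0,R+1)$. By \eqref{eq:caps}, it is locally affine except on the boundaries of the diamonds $D(i,\omega_{j+(i,0)}-|u''|_1)$, $i\in\bbZ^2$, and on the parts of the grid lines outside these diamonds. For $u''=0$ this exceptional set misses $O\cup O_{\omega_j}$. In general it lies within distance $|u''|_1$ of the complement of $O\cup O_{\omega_j}$. By the choice of $P$, the function $z'\mapsto\tilde f_\omega(j+(z',0)+u)$ is therefore affine on every probe of $\mathcal P_{\omega_j}$. So is the average $U_{f_\omega,j}$ of these functions. This proves (H0). The argument used only that $Nh$ is an integer, so it proves (c) as well.

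\emph{Step 3: upper bounds on curvature.}
Let $\mu$ be convex, $v$ a center and $A$ an affine function. Put $Y(z)=\delta^{-2}\mu(\delta z)-A(z)$, and let $E_v$ be the average of $|Y|$ over the rescaled design points in $W_v(12)$.

Each of the $2^d$ corner cubes of side $4m$ in $W_v(12)$ contains a fixed fraction of these points, and so contains a point where $|Y|\le CE_v$. The convex hull of these $2^d$ points contains $W_v(8)$, so $Y\le CE_v$ there. Likewise $|Y(z_0)|\le CE_v$ for some $z_0\in W_v(2)$. For $z\in W_v(4)$ we get $Y(z)\ge2Y(z_0)-Y(2z_0-z)\ge-CE_v$. Thus $|Y|\le CE_v$ on $W_v(4)$. By convexity, $Y$ and its average $U_\mu-A$ are $(CE_v/m)$-Lipschitz on $W_v(3)$. It follows that
\begin{equation}\label{eq:curv}
\sum_{j\in W_v(2)}\kappa_RU_{\mu,j}(0)\le Cm^{d-2}E_v,\qquad\sum_{j\in W_v(1)}\MA(U_{\mu,j})\le Cm^{d-4}E_v^2 .
\end{equation}
For the first bound, second differences telescope along each of $O(m^{d-1})$ lines, leaving $O(1)$ first differences of size $CE_v/m$. For the second, consider each of the $O(m^{d-2})$ planes involved. The subgradients in that plane lie in a disc of radius $CE_v/m$. Almost every vector is a subgradient at no more than one point, because the convex conjugate is differentiable almost everywhere. Finally, the integer translates of $B$ have bounded overlap.

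The cubes $\delta W_v(12)$ are disjoint, lie in $S$, and each contain at least $cn\ell^d$ design points. Taking $A=\tilde g$ on $W_v(12)$ thus gives $\sum_vE_v\le C\delta^{-2}\ell^{-d}\norm{\mu-g}_S$. By \eqref{eq:kappa}, $J_{0,w}(U)\le C\kappa_RU(0)$. So \eqref{eq:r} and \eqref{eq:curv} give $\dotp{r_\omega}\mu\le Ca\delta^2\norm{\mu-g}_S/\ell^2$, which is (H2).

\emph{Step 4: proof of {\rm(H3)}.}
Let $\mu$ be convex with $\norm{\mu-f_{\omega'}}_S\le\gamma_0\ell^2$, where $\gamma_0\le1$ is a small constant. If $m_0^2\ge d/\gamma_0$, then $\norm{\mu-q}_S\le2\gamma_0\ell^2$. Take $A=T_v$ in Step 3. As $0\le q-T_v\le Cm^2$ on $W_v(12)$, we obtain $\sum_vE_v^2\le C\ell^{-d}m^4$, and hence $\sum_vE_v\le C\ell^{-d}m^2$. By \eqref{eq:curv},
\begin{equation}\label{eq:up}
\sum_{j\in W(1)}\kappa_RU_{\mu,j}(0)\le C\delta^{-d},\qquad\sum_{j\in W(1)}\MA(U_{\mu,j})\le C\delta^{-d}.
\end{equation}

Next let $\zeta(t)=(1-t^2/m^2)_+^2$. Its second differences on $\bbZ$ are at most $8/m^2$ in absolute value and vanish for $|t|>m$. The unit second differences of $U_q$ equal $2$. Summation by parts gives
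\begin{align*}
\sum_{j\in W_v(1)}\kappa_1U_{\mu,j}(0)&\ge\sum_{j\in W_v(1)}\zeta(j_1-v_1)\{U_\mu(j+e_1)-2U_\mu(j)+U_\mu(j-e_1)\}\\
&\ge cm^d-\frac8{m^2}\sum_{j\in W_v(1)}|U_\mu(j)-U_q(j)| .
\end{align*}
By \eqref{eq:tent}, $\sum_{j\in W(1)}|U_\mu(j)-U_q(j)|\le\delta^{-2}h^{-d}\norm{\mu-q}_S\le C\gamma_0m^2\delta^{-d}$. For small $\gamma_0$ we conclude that
\begin{equation}\label{eq:low}
\sum_{j\in W(1)}\kappa_1U_{\mu,j}(0)\ge c\,\delta^{-d}.
\end{equation}

Put $X=\sum_{j\in W(2)}\Phi_0(U_{\mu,j})$, so that $\sum_{j\in W(1)}\Psi(U_{\mu,j})\le|I|X$. Sum Lemma~\ref{lem:plane} over $j\in W(1)$, with $\eta$ a small constant. By \eqref{eq:up}, \eqref{eq:low} and the Cauchy--Schwarz inequality, $\delta^{-d}\le C\{X+(X\delta^{-d})^{1/2}\}$. Hence $X\ge c\,\delta^{-d}$.

Let $\theta=c_0\beta a\delta^{d+2}\le1$. Since $(1+e^{-t})/2\le e^{-t/4}$ on $[0,1]$, all $J,J'\ge0$ satisfy
\[
\tfrac12\big(e^{-\theta J}+e^{-\theta J'}\big)\le\exp\Big[-\frac\theta4\Big\{\min(J,J')+\min(|J-J'|,1)\Big\}\Big].
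\]
By \eqref{eq:r} and independence, $\bbE_\omega\,e^{-\beta\dotp{r_\omega}\mu}\le e^{-\theta X/4}\le e^{-c\beta a\delta^2}$. This is (H3).

\emph{Step 5: choice of $m$.}
With $K$ now fixed, let $m=\lfloor\{a/(12K^3\delta^2)\}^{1/4}\rfloor$. Then $m\ge m_0$ if $C_0$ is large, and $\ell\le\sqrt\delta\le\ell_0$ if $\delta_0$ is small. Also $\rho^2=m^4\delta^4$ lies between $c\Lambda$ and $\Lambda/(12K^3)$.
\end{proof}

To prove Theorem~\ref{thm:level}, take $S=[0,1]^d$, and obtain $\delta$ by rounding $(\beta a)^{-1/(d+2)}$ down to a multiple of $P/N$. Since $N\ge(\sigma^2\beta)^{1/d}$, this loses at most a factor $2$ for large $\beta$. If $a\ge\max(C_0,1)\beta^{-2/(d+4)}$, then $\delta\le\beta^{-1/(d+4)}$, so Lemma~\ref{lem:family} applies for large $\beta$. We have $\Lambda\asymp a^{d/(d+2)}\beta^{-2/(d+2)}$ and $\beta\Lambda\ge c\beta^{d/(d+4)}$. The functions $g$ and $f_\omega-r_\omega$ belong to $\M_2(a)$. Lemma~\ref{lem:compare} with $\nu=g$ proves Theorem~\ref{thm:level}. The case $a=1$ completes the proof of Theorem~\ref{thm:lower}. \qed

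\subsection{Proof of Theorem~\ref{thm:mean}}
Let $\mu_0$ be given by Theorem~\ref{thm:lower}, so that $\bbE\int\norm{\mu-\mu^*}^2d\Pi_y\ge c\,\varepsilon_n^2$. We relate the posterior variance to $\widehat\mu$ by Stein's identity, as in \cite{LB}. Differentiation gives $\partial\widehat\mu(x_i)/\partial y_i=(\alpha/\sigma^2)\operatorname{Var}_{\Pi_y}\mu(x_i)$. The required integrability holds because, by Jensen's inequality,
\[
\frac\beta2\int\norm{y-\mu}^2d\Pi_y\le-\log\int e^{-\beta\norm{y-\mu}^2/2}\,d\Pi ,
\]
and the right side grows at most quadratically in $y$. Therefore
\begin{equation}\label{eq:stein}
\bbE\int\norm{\mu-\mu^*}^2d\Pi_y=\bbE\norm{\widehat\mu-\mu^*}^2+\alpha^{-1}\bbE\dotp\xi{\widehat\mu-\mu^*}.
\end{equation}

For $t\le1$, let $Z(t)=\sup\{\dotp\xi{\mu-\mu^*}:\mu\in\F_s,\ \norm{\mu-\mu^*}\le t\}$. We use two known bounds for lattice designs with $d\ge2$. By \cite[Proposition 5]{HWCS}, the expected supremum of $\dotp\xi\mu$ over $\{\mu\in\F_1:\norm\mu\le1\}$ is at most $Cn^{-1/d}\log^4n$. By \cite[Theorem 4.1]{KGGS}, the $u$-entropy of $\{\mu\in\F_2:\norm\mu\le L+1\}$ in $\norm\cdot$ is at most $C(\log n)^du^{-d/2}$. Applying Dudley's bound, truncated at $n^{-2/d}$, in the second case gives
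\begin{equation}\label{eq:width}
\bbE Z(t)\le C(\log n)^C\times\begin{cases}
n^{-1/d}, & s=1,\\
n^{-2/d}+n^{-1/2}\,t^{1-d/4}\,1\{d\le3\}, & s=2 .
\end{cases}
\end{equation}
In both cases $\bbE Z(\varepsilon_n)=o(\varepsilon_n^2)$, uniformly over $\M_s$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}Z(\varepsilon_n)\le\sigma^2\varepsilon_n^2/n=o(\varepsilon_n^4)$.

We may assume that $\bbE\norm{\widehat\mu-\mu^*}^2\le\varepsilon_n^2$, since otherwise there is nothing to prove. As $\widehat\mu$ lies in the convex set $\F_s$,
\[
\bbE\dotp\xi{\widehat\mu-\mu^*}\le\bbE\big[Z(\varepsilon_n)\{1+\norm{\widehat\mu-\mu^*}/\varepsilon_n\}\big]\le2\{\bbE Z(\varepsilon_n)^2\}^{1/2}=o(\varepsilon_n^2).
\]
This bound does not depend on the prior, and the theorem follows from \eqref{eq:stein}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We use the following expectation form of \cite[Corollary 3.8]{BPY}: for every $t>0$,
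\begin{equation}\label{eq:pac}
(1-\alpha)\,\bbE\int\Ex\,d\Pi_y\le t+\frac2\beta\log\frac1{\Pi(\Ex\le t)} .
\end{equation}
To verify it, put $X(\mu)=\beta\Ex(\mu)/2-\beta\dotp\xi{\mu-\mu^*}$, so that $d\Pi_y\propto e^{-X}d\Pi$. By \eqref{eq:excess},
\[
\bbE e^{-X(\mu)}=e^{-\beta\Ex(\mu)/2+\alpha\beta\norm{\mu-\mu^*}^2/2}\le e^{-(1-\alpha)\beta\Ex(\mu)/2}.
\]
Jensen's inequality under $\Pi_y$ gives
\[
\frac{(1-\alpha)\beta}2\int\Ex\,d\Pi_y\le\log\int e^{-X+(1-\alpha)\beta\Ex/2}\,d\Pi-\log\int e^{-X}d\Pi .
\]
The first term on the right has nonpositive expectation. Restrict the last integral to $\{\Ex\le t\}$ and apply Jensen's inequality again to obtain \eqref{eq:pac}.

\paragraph{Convex functions.}
The case $d=1$ is contained in Theorem~\ref{thm:maxaff}, proved below. Let $d\ge2$. By \cite{Bronshtein}, the convex $L$-Lipschitz functions on $[0,1]^d$ bounded by $L$ contain a $u$-net for the supremum norm of cardinality at most $\exp(Cu^{-d/2})$. By \eqref{eq:excess}, some element of the net has $\Ex\le u^2+2u$. Apply \eqref{eq:pac} to the uniform prior on the net, with $u=\beta^{-2/(d+2)}$.

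\paragraph{Monotone functions.}
For an integer $k\ge1$, put
\[
f=\frac{\lfloor k\mu^*\rfloor}k=-L+\frac1k\sum_{-Lk<i\le Lk}1_{A_i},\qquad A_i=\{x\in\bbL_N:\mu^*(x)\ge i/k\}.
\]
The vectors $\mu^*\pm u1_{A_i}$ are monotone for small $u$, and so are $\mu^*\pm1$. By \eqref{eq:kkt}, $\dotp r{f-\mu^*}=0$, and hence $\Ex(f)\le k^{-2}$.

Let $b=\min(k^2,N)$. Divide $\bbL_N$ into $b^d$ rectangular blocks, each with at most $2N/b$ points per side. Let $A_i'$ be the union of the blocks contained in $A_i$; it is again an upper set. The blocks form at most $db^{d-1}$ chains in the direction $(1,\dots,1)$, and at most one block of each chain meets both $A_i$ and its complement. Thus $|A_i\setminus A_i'|\le Cn/b$, and $A_i'=A_i$ if $b=N$. Replacing each $A_i$ by $A_i'$ gives a monotone $f'$ with $\dotp1{|f'-f|}\le Ck^{-2}$. As $f$, $f'$ and $\mu_0$ are bounded, $\Ex(f')\le Ck^{-2}$.

The number of upper sets of $\{1,\dots,b\}^d$ is $b+1$ if $d=1$. It is at most $4^{b^{d-1}}$ if $d\ge2$, because each of $b^{d-2}$ planar sections is determined by a lattice path of length $2b$. Take the uniform prior on all possible $f'$. The right side of \eqref{eq:pac} is then at most
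\[
C\{k^{-2}+k\log(ek)/\beta\}\quad(d=1),\qquad C\{k^{-2}+k^{2d-1}/\beta\}\quad(d\ge2).
\]
In both cases the choice $k=\lceil1/\varepsilon_n\rceil$ gives $C\varepsilon_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:maxaff}}
Let $f$ be a maximum of $k\ge2$ affine functions with coefficients bounded by a constant. Perturbing each coefficient by at most $u/(d+1)$ shows that, for $u\le1$,
\begin{equation}\label{eq:mass}
\Pi(\sup|\mu-f|\le u)\ge\pi_k\,(cu)^{k(d+1)} .
\end{equation}

Let $d\ge2$. By \cite[Lemma 4.1]{BGS}, every bounded Lipschitz convex function is within $u$, in the supremum norm, of such an $f$ with $k\le Cu^{-d/2}$. By \eqref{eq:excess} and \eqref{eq:mass}, the right side of \eqref{eq:pac} can be made at most $C\{u^2+au+u^{-d/2}\log(e/u)/\beta\}$. Take $u=\min\{b^{2/(d+4)},(b/a)^{2/(d+2)}\}$, where $b=\log\beta/\beta$.

Let $d=1$, and extend $\mu^*$ linearly between design points. Call a point where its slope jumps a knot. If $z$ is a knot, then $\mu^*\pm u(\cdot-z)_+$ is convex for small $u$. By \eqref{eq:kkt}, $r$ is orthogonal to these hinge functions and to all affine functions.

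Group the knots by the value of $\lfloor k\{z+(\mu^*)'(z+)\}\rfloor$. This yields at most $Ck$ groups of consecutive knots. Let $f$ interpolate $\mu^*$ linearly at $1/N$, at $1$, and at the first and last knot of every group. Then $f$ is a maximum of at most $Ck$ affine functions with bounded coefficients, and $\dotp r{f-\mu^*}=0$. Between the first and last knot of a group, both the length and the variation of the slope are at most $1/k$, so $|f-\mu^*|\le k^{-2}$ there. Elsewhere $f=\mu^*$. Hence $\Ex(f)\le k^{-4}$, and $\Ex(\mu)\le Ck^{-4}$ whenever $\sup|\mu-f|\le k^{-4}$. By \eqref{eq:mass}, the right side of \eqref{eq:pac} can be made at most $C\{k^{-4}+k\log(ek)/\beta\}$. Take $k=\lceil b^{-1/5}\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
Put $N_0=1$. We construct integers $N_k$ and functions $f_k,r_k$ recursively. At stage $k$, let
\[
S_k=\Big[\frac1{4N_{k-1}},\frac1{2N_{k-1}}\Big]^d ,
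\]
and let $N=N_k$ be a large multiple of $4N_{k-1}$. Obtain $\delta$ by rounding $\beta^{-1/(d+2+\gamma)}$ down to a multiple of $P/N$, and put $a=\delta^\gamma$. For large $N$, Lemma~\ref{lem:family} gives a hard family on $S_k$ with $\Lambda\asymp n^{-(2+\gamma)/(d+2+\gamma)}$. Its constants depend on $S_k$ but not on $N$. So we can take $N_k$ large enough that $p\le1/2$ and $\eta^2\ge2n^{-\lambda}$ in Lemma~\ref{lem:compare}. Apply that lemma to the prior for this sample size, with
\[
\nu=g+\sum_{i<k}(f_i-q-r_i).
\]
In case (i) set $(f_k,r_k)=(g,0)$, and in case (ii) set $(f_k,r_k)=(f_\omega,r_\omega)$.

The cubes $S_k$ are disjoint. By Lemma~\ref{lem:family}(a), the function $f=\sup_kf_k=q+\sum_k(f_k-q)$ is convex and $2\sqrt d$-Lipschitz. By (b),
\[
|r_k(x)-r_k(x')|\le\min\{2\delta^\gamma,\ \delta^{\gamma-1}|x-x'|\}\le2|x-x'|^\gamma .
\]
The supports are disjoint, so $\mu_0=f-\sum_kr_k$ is $\gamma$-H\"older.

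Now consider the design $\bbL_{N_k}$. It does not meet $S_i$ for $i>k$, so on it $\mu_0$ equals the regression function selected at stage $k$. For $i\le k$ we have $f=f_i$ on $S_i$. By (c), $\dotp{r_i}f=0$ and $\dotp{r_i}\mu\ge0$ for all convex $\mu$. Hence $f$ is the projection of $\mu_0$. With probability at least $1/3$, the posterior gives mass at least $1/2$ to $\{\norm{\mu-f}_{S_k}>\eta\}$. On that event, \eqref{eq:excess} gives $\int\Ex\,d\Pi_y\ge\eta^2/2\ge n^{-\lambda}$. \qed

\end{document}
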